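# Multidimensional on-line bin-packing: The optimal order of the average wasted space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the on-line packing, without rotation, of $n$ boxes with independent uniform sides into unit $d$-dimensional cubes. For every fixed $d\ge 2$, the least achievable expected wasted space is $\Theta(n^{\frac{d-1}{d}})$ when the number of boxes is known in advance, and $\Theta(n^{\frac{d}{d+1}})$ when it is not. Both orders are attained by randomized algorithms with linear expected running time. This improves the bound $O(n^{\frac{d+1}{d+2}})$ of Chang, Wang and Kankanhalli. In particular, a known number $n$ of random rectangles can be packed on-line with expected waste $O(\sqrt n)$, with no logarithmic factor.

**Keywords:** Bin-packing, on-line algorithms, average-case analysis, lower bounds.

## 1 Introduction

In $d$-dimensional box-packing, items with side lengths in $(0,1]$ are to be placed in as few unit cubes as possible. Items are axis-parallel and may neither overlap nor be rotated. An on-line algorithm fixes the bin and the position of each item before it sees the next. The problem is *closed-end* if the length of the input is announced at the start, and *open-end* otherwise. We take all side lengths to be independent and uniform, and judge an algorithm by the expected empty volume in the bins it uses.

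The one-dimensional problem is well understood. The optimal expected waste has order $\sqrt n$ in the closed-end setting and $\sqrt{n\log n}$ in the open-end setting [11, 12].

In higher dimensions, Karp, Luby and Marchetti-Spaccamela [7] gave an *off-line* algorithm with expected waste $O(\sqrt n\log n)$ for $d=2$ and $O(n^{\frac{d-1}{d}})$ for $d\ge3$. The logarithm comes from a planar matching problem. The sharp estimates for such problems [1, 8] have a smaller power of the logarithm, but do not remove it. For on-line packing, the algorithm `HashPacking` of Chang, Wang and Kankanhalli [4] has expected waste $O(n^{\frac{d+1}{d+2}})$ in both settings. We know of no later published improvement for $d\ge2$.

We determine the optimal order for every fixed $d\geq 2$. Our randomized algorithm, `PinwheelPacking`, runs in linear expected time. Its expected waste is $O(n^{\frac{d-1}{d}})$ in the closed-end setting and $O(n^{\frac d{d+1}})$ in the open-end setting (Theorem 1). No on-line algorithm does better in either setting by more than a constant factor (Theorem 2). For rectangles, $n^{3/4}$ is thus replaced by $n^{1/2}$ and $n^{2/3}$ respectively. The closed-end bound equals the off-line bound of [7] for $d\ge3$, and is smaller than it for $d=2$.

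Several ingredients come from earlier work. Putting complementary items in the corners of a bin is the method of [7], and the hashing of sizes is that of [4]. Cutting bins into slots before the items arrive is familiar in one dimension [3, 9, 10]. Our tree of reserves is close to Kanoria's Hierarchical Greedy algorithm for spatial matching [6], and our lower bound is a packing analogue of his nearest-neighbor bound. The new ingredient is a restocking rule (Lemmas 1 and 2). It uses the classical pinwheel layout of four rectangles to cancel fluctuations of the input more cheaply than matching can.

## 2 Definitions

Let $L_n=(X_1,\dots,X_n)$ be a list of independent items, each uniform on $(0,1]^d$. We write $x=(x^1,\dots,x^d)$ for the sides of an item. For an algorithm $\mathtt A$, let $\mathtt A[L_n]$ be the number of non-empty bins it produces. The wasted space $\mathtt A^W[L_n]$ is this number minus the total volume of the items, so

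$$E[\mathtt A^W[L_n]]=E[\mathtt A[L_n]]-\frac n{2^d}. \tag{1}$$

Expectations include the random choices of the algorithm. Our algorithm *opens* some bins before it has items for them. The number of opened bins is an upper bound on $\mathtt A[L_n]$.

A closed-end algorithm is told $n$ and receives $L_n$. In the open-end model of [4, 11], a number $k$ is drawn uniformly from $\{1,\dots,n\}$, and the algorithm receives $L_k$ without being told $k$. Our open-end upper bound holds for each $k$ separately, and the algorithm does not need $n$.

Implied constants depend only on $d$, and $y_+=\max(y,0)$. In running times, arithmetic on reals, rounding, logarithms and uniform random numbers have unit cost. A Poisson variable of mean $\theta$ can then be drawn in expected time $O(1+\theta)$.

We use Hoeffding's inequality [5] in the following form. The average of $N$ independent variables with values in $[0,2r]$ differs from its mean by more than $t$ with probability at most $2\exp(-Nt^2/(2r^2))$.

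## 3 Two-dimensional bin-packing

This section treats closed-end packing of rectangles. All our other upper bounds will follow from this case.

The algorithm works in stages on coarser and coarser grids of sizes. Before a stage it prepares about $K$ empty slots of every size, where $K$ is a constant, and about $K$ items of every size then arrive. Unused slots are handed to the next stage. They are unevenly spread, so that stage must open bins whose slots have the complementary unevenness. The main task is to do this with little waste.

For $m$ a power of two, let $G_m=\{0,\dots,m-1\}^2$ and $\bar i=m-1-i$. The *cell* $(i,j)\in G_m$ stands for the size $\frac im\times\frac jm$. There are four *colors*, $1,2,3,4$. A *pattern* assigns one cell to each of some of the colors, together with a placement of rectangles of these sizes in one bin. These rectangles are called *slots*, and they may be degenerate. A pattern with one slot is a *single*.

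If $(i'-i)(j'-j)\le0$, then the cells

$$(i,j),\qquad(\bar i,j'),\qquad(\bar{i'},\bar{j'}),\qquad(i',\bar j), \tag{2}$$

colored $1,2,3,4$, form a pattern, called a *pinwheel*. To see this, put the slots in the lower left, lower right, upper right and upper left corners. Slots in adjacent corners do not overlap, because an index and its reflection add up to less than $m$. The first and third do not overlap, because $i\le i'$ or $j\le j'$. The second and fourth do not overlap, because $i'\le i$ or $j'\le j$.

A *plan* gives a non-negative weight to each pattern. Its *mass* is the total weight. Its *profile* in color $c$ is the function on $G_m$ whose value at $z$ is the total weight of the patterns that assign $z$ to $c$. The *flat plan* gives weight 1 to each pinwheel with $i'=i$ and $j'=j$. It has mass $m^2$, and profile 1 in every color.

To *run* a plan, we open for each pattern an independent Poisson number of bins laid out in that pattern, with mean equal to its weight. A pattern has at most one slot of a given color. Hence, *for a fixed color*, the numbers of new slots in the different cells are independent Poisson variables, with means given by the profile.

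Put $r=40000$. If $n<160r$, every item gets a bin of its own. Otherwise choose an integer $s\ge0$ and a real number $K$ with

$$n=4K(1+4+\dots+4^s),\qquad 40r\le K\le200r. \tag{3}$$

This is possible because consecutive values of the sum have ratio at most 5. Note that $2^s=O(\sqrt n)$.

There is one *bucket* for each color, each $m\in\{2^s,\dots,2,1\}$ and each cell of $G_m$. For $m>1$, the parent of the bucket at $(i,j)\in G_m$ is the bucket of the same color at $(\lfloor i/2\rfloor,\lfloor j/2\rfloor)\in G_{m/2}$. The buckets thus form four trees. Every bucket keeps two lists of slots, its *reserve* and its *stock*. Define the hash function
$$h_m(x)=\lceil mx\rceil \bmod m.$$

The algorithm $\texttt{PinwheelPacking}^2$ is as follows. It halts as soon as $n$ items are packed.

1. For each $m$ and all $0\le i,j\le m$, open $r$ bins and cut them by the two axis-parallel lines through $(i/m,j/m)$. Color the four pieces by their corners. For each color and each $(i,j)\in G_m$, this produces $r$ slots of size $\frac{i+1}m\times\frac{j+1}m$. Put them in the reserve of the corresponding bucket, and ignore the degenerate pieces.

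2. For $m=2^s,\dots,2,1$ in turn, perform the following *stage*.

   (a) For each bucket of $G_m$, move into its stock what remains of its own reserve and of the stocks of its children. If the bucket has color $c$ and cell $z$, and now holds $V$ slots, put $u_c(z)=\min(V,2r)$.

   (b) Run the plan of Lemma 2 below, whose profile in each color $c$ is $K-u_c$. Add each new slot to the stock of its bucket.

   (c) Draw a Poisson number with mean $4Km^2$, and pack that many items as follows. Give the item $x$ a uniformly random color, and send it to the bucket of that color at $(h_m(x^1),h_m(x^2))\in G_m$. It takes a slot from the stock of this bucket. If that stock is empty, it takes a slot from the reserve of the nearest ancestor whose reserve is not empty. If no slot is found, or if one of its hash values is 0, the item gets a bin of its own, and any slot it took is discarded. Otherwise it is placed in its slot.

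3. Give each remaining item a bin of its own.

The packing is valid. An item with non-zero hash values $(i,j)$ has size at most $\frac im\times\frac jm$. By induction over the stages, every slot in the stock of its bucket is at least this large in both directions. The same holds for the reserves of the ancestors, since $(\lfloor i/2^k\rfloor+1)2^k>i$.

We now construct the plan of step 2(b). The first lemma changes the profile of one color without disturbing the other three. Its point is that the relative loss has order $\frac1p\cdot\frac1q$, rather than $\frac1p+\frac1q$.

**Lemma 1** *Let $p$ and $q$ divide $m$. Split $\{0,\dots,m-1\}$ into equal intervals $I_1<\dots<I_p$, and also into equal intervals $J_1<\dots<J_q$. Let $\psi:G_m\to[-M,M]$. If $p>1$, assume that $\psi$ sums to zero on every set $I_a\times\{j\}$. If $q>1$, assume that it sums to zero on every set $\{i\}\times J_b$. Then, for any chosen color, there is a plan with profile $M+\psi$ in that color, profile $M$ in the other three, and mass at most*
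$$Mm^2\Big(1+\frac{12}{pq}\Big).$$

**Proof**

Permuting the colors of a pattern gives a pattern, so we may take the chosen color to be 1. If $p=q=1$, use singles only. Their mass is at most $5Mm^2$.

Suppose $p>1$ and $q=1$. For $a<p$, $i\in I_a$, $i'\in I_{a+1}$ and every $j$, give weight $(M+\psi(i,j))p/m$ to
$$(i,j),\quad(\bar{i'},j),\quad(\bar{i'},\bar j),\quad(i',\bar j).$$
This is a pattern of the flat plan with its first slot narrowed. The weights sum to $M+\psi(i,j)$ over $i'$, and to $M$ over $i$. So each color has the required profile except on a strip of $m^2/p$ cells, where its profile is zero. Fill these four strips with singles. The total mass is $Mm^2(1-1/p+4/p)$. The case $p=1$, $q>1$ is symmetric.

Suppose $p,q>1$. Define the *partner* of a pair $(a,b)\in\{1,\dots,p\}\times\{1,\dots,q\}$ by

$$(a',b')=\begin{cases}(a+1,\;b-1),& a<p,\ b>1,\\ (1,\;b+1),& a=p,\ 1<b<q,\\ (a-1,\;q),& 2<a<p,\ b=1.\end{cases}$$

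The pairs without a partner are $(1,1),(2,1),(p,1),(p,q)$. Let $e\le4$ be their number. For every other pair, $(a'-a)(b'-b)<0$.

The three maps sending $(a,b)$ to $(a,b')$, to $(a',b')$ and to $(a',b)$ are injective. Indeed, each is injective within each case of the definition, and the following table shows that different cases have disjoint images.

| image | first case | second case | third case |
|---|---|---|---|
| $(a,b')$ | $a<p,\ b'<q$ | $a=p$ | $a<p,\ b'=q$ |
| $(a',b')$ | $a'>1,\ b'<q$ | $a'=1$ | $a'>1,\ b'=q$ |
| $(a',b)$ | $a'>1,\ b>1$ | $a'=1$ | $a'>1,\ b=1$ |

For each $(a,b)$ with a partner, each $(i,j)\in I_a\times J_b$ and each $(i',j')\in I_{a'}\times J_{b'}$, give the pinwheel (2) the weight
$$(M+\psi(i,j))\,\frac{pq}{m^2}.$$
Fix $(a,b)$. The weights with a given $(i,j)$ sum to $M+\psi(i,j)$. The weights with a given $(i,j')$, a given $(i',j')$ or a given $(i',j)$ sum to $M$. This is because each such sum runs over all $j\in J_b$ or all $i\in I_a$, which cancels $\psi$.

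By injectivity, each color now has the required profile on $pq-e$ of the blocks $I_a\times J_b$, and profile zero on the other $e$. (The reflections in (2) only permute the blocks.) Fill the missing blocks with singles, at mass $Mm^2/(pq)$ per block and color. The total mass is $(pq-e+4e)Mm^2/(pq)$. □

**Lemma 2** *To any functions $u_1,\dots,u_4:G_m\to[0,2r]$ one can assign a plan with profile exactly $K-u_c$ in each color $c$, so that the following hold.*

*(i) Suppose the functions are random, all $4m^2$ values have the same mean $\mu$, and for each fixed $c$ the values $u_c(z)$ are independent. Then the expected mass is at most $(K-\mu)m^2+O(m)$.*

*(ii) Given the functions, the plan can be run in expected time $O(m^2)$.*

**Proof**

We use a Haar decomposition in which the finest scales are merged. Let $\ell=\lceil\frac23\log_2m\rceil$, so that $m^{2/3}\le2^\ell\le\min(m,2m^{2/3})$. For $1\le\alpha\le\ell$, let $T_\alpha$ be the operator that replaces a function on $\{0,\dots,m-1\}$ by its averages on $2^\alpha$ equal intervals. Let $T_0=0$, and let $T_{\ell+1}$ be the identity. Put
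$$D_\alpha=T_{\alpha+1}-T_\alpha\qquad(0\le\alpha\le\ell).$$
These operators add up to the identity. For $\alpha\ge1$, $D_\alpha$ annihilates constants, and $D_\alpha f$ sums to zero on each of the $2^\alpha$ intervals.

Let $\nu$ be the average of $u_1$ over $G_m$. With $D_\alpha$ acting on the first coordinate and $D_\beta$ on the second, define
$$\psi_{c\alpha\beta}=(D_\alpha\otimes D_\beta)(\nu-u_c),\qquad M_{c\alpha\beta}=\max|\psi_{c\alpha\beta}|,\qquad M=\sum_{c,\alpha,\beta}M_{c\alpha\beta}.$$

If $M\le K-\nu$, apply Lemma 1 to every $\psi_{c\alpha\beta}$, with color $c$, bound $M_{c\alpha\beta}$, $p=2^\alpha$ and $q=2^\beta$. Add up these plans, and add $K-\nu-M$ times the flat plan. The profile in color $c$ is
$$M+(\nu-u_c)+(K-\nu-M)=K-u_c.$$
If $M>K-\nu$, use singles only, with mass at most $4Km^2$.

Under the hypothesis of (i), $E[\nu]=\mu$. Since $K-\nu\ge38r$, the expected mass is at most

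$$(K-\mu)m^2+12m^2\sum_{c,\alpha,\beta}2^{-\alpha-\beta}E[M_{c\alpha\beta}]+4Km^2\Pr(M>38r). \tag{4}$$

Put $n_\alpha=2^{\alpha+1}$ for $\alpha<\ell$, and $n_\ell=m$. Call the average of some $u_c-\mu$ over a rectangle of cells a *deviation*. Write $\nu-u_c=(\nu-\mu)-(u_c-\mu)$, and note that the constant $\nu-\mu$ contributes only when $\alpha=\beta=0$. Every value of $\psi_{c\alpha\beta}$ is then a signed sum of at most four deviations, each over at least $m^2/(n_\alpha n_\beta)$ cells. For given $c,\alpha,\beta$, at most $4n_\alpha n_\beta$ different deviations occur. Hoeffding's inequality gives

$$\Pr(M_{c\alpha\beta}>4t)\le8n_\alpha n_\beta\exp\Big(-\frac{m^2t^2}{2r^2n_\alpha n_\beta}\Big). \tag{5}$$

Integrating the smaller of this bound and 1, we get
$$E[M_{c\alpha\beta}]=O\Big(\frac{\sqrt{n_\alpha n_\beta\log(8n_\alpha n_\beta)}}{m}\Big)=O\Big(\frac{g_\alpha g_\beta}m\Big),\qquad\text{where } g_\alpha=\sqrt{n_\alpha\log(2n_\alpha)}.$$
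Moreover,
$$\sum_{\alpha=0}^{\ell}2^{-\alpha}g_\alpha\le\sum_{\alpha\ge0}2^{-\alpha}\sqrt{2^{\alpha+1}(\alpha+2)}+m^{-1/6}\sqrt{\log(2m)}=O(1).$$
So the second term of (4) is $O(m)$.

For the third term, every deviation has absolute value at most $2r$, so $\sum_cM_{c\ell\ell}\le32r$. If $(\alpha,\beta)\ne(\ell,\ell)$, then $n_\alpha n_\beta\le2^\ell m\le2m^{5/3}$. Apply (5) with $t=r/(16(\ell+1)^2)$. The terms of $M$ with $(\alpha,\beta)\ne(\ell,\ell)$ then add up to at most $r$, except with probability at most
$$32(\ell+1)^2m^2\exp\Big(-\frac{m^{1/3}}{1024(\ell+1)^4}\Big)=O(1/m).$$
Thus the third term of (4) is $O(m)$ as well, which proves (i).

For (ii), compute the two-dimensional prefix sums of the $u_c$. Any value of $\psi_{c\alpha\beta}$ is then available in constant time. This function is constant on each of $n_\alpha n_\beta$ rectangles, and $\sum_\alpha n_\alpha\le3m$. So all the $M_{c\alpha\beta}$ are found in time $O(m^2)$.

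A sum of plans is run by running the summands independently. The multiple of the flat plan, and the plan of singles used when $M>K-\nu$, are run cell by cell. To run the plan for $\psi=\psi_{c\alpha\beta}$, draw a Poisson number of uniform cells, with mean $2M_{c\alpha\beta}m^2$. Keep a drawn cell $z$ with probability $(M_{c\alpha\beta}+\psi(z))/(2M_{c\alpha\beta})$. Each kept cell either becomes a single or is completed to a pattern by a uniform choice of the primed indices, as prescribed in Lemma 1. The singles of the other colors have constant weight on their blocks and are drawn block by block. The expected time is $O(2^{\alpha+\beta}+M_{c\alpha\beta}m^2)$. These plans are used only when $M\le K$, so the total is $O(m^2)$. □

Next we show that neither surplus slots nor unserved items build up from stage to stage. For the analysis, extend the input by imaginary uniform items, so that step 2 always runs to its end. This can only increase the number of opened bins and the running time.

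For a bucket, let $Y$ be the size of its stock at the end of its stage. Let $Z$ be the number of items, sent to it or to its descendants, that find no slot at or below it. These quantities obey recursions of the kind studied for parking on trees [2].

**Lemma 3** *Fix a stage and a color. The pairs $(Y,Z)$ of the buckets are independent and identically distributed, and so are the values $u_c(z)$. Their distributions do not depend on the color. Moreover, $E[Y]$ and $E[Z]$ are bounded by an absolute constant.*

**Proof**

For a bucket, let $Y'$ and $Z'$ be the sums of $Y$ and $Z$ over its four children, with $Y'=Z'=0$ in the first stage. Let $P$ be the number of slots it receives in step 2(b), and $N$ the number of items sent to it in step 2(c). The $Z'$ items coming from below arrive before its stage and draw on its reserve. Therefore

$$\begin{aligned}V&=Y'+(r-Z')_+, &u&=\min(V,2r),\\ Y&=(V+P-N)_+, &Z&=(Z'-r)_++(N-V-P)_+.\end{aligned} \tag{6}$$

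Let $\mathcal H$ be the history of all four colors before step 2(b) of this stage. Given $\mathcal H$, the variables $P$ and $N$ of all the buckets of the fixed color are independent Poisson variables, with means $K-u$ and $K$. For each bucket, these means depend only on its own pair $(Y',Z')$. By induction over the stages, the pairs $(Y',Z')$ are independent, with a common distribution that does not depend on the color. Hence the same is true of the quadruples $(Y',Z',P,N)$. By (6), this gives the assertions on independence and distribution.

Put $\xi=u+P-N$. Since $V\le Y'+r$, we have $0\le V-u\le(Y'-r)_+$. So (6) gives

$$Y\le(Y'-r)_++|\xi|,\qquad Z\le(Z'-r)_++|\xi|. \tag{7}$$

Let $\lambda=K^{-1/2}$. Given $\mathcal H$, $\xi$ is a difference of two independent centered Poisson variables, each of variance at most $K$. From $e^{y}-1-y\le y^2$ for $|y|\le1$, we get $E[e^{\pm\lambda\xi}\mid\mathcal H]\le e^2$. Thus $E[e^{\lambda|\xi|}\mid\mathcal H]\le2e^2<15$. Also $\lambda r\ge\sqrt{r/200}>14$, so $e^{\lambda r}>30^4$.

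We show by induction that $E[e^{\lambda Y}]\le30$. The children are independent, so $E[e^{\lambda Y'}]\le30^4$, and this is trivial in the first stage. Since $Y'$ is determined by $\mathcal H$, (7) gives
$$E[e^{\lambda Y}]\le15\,E[e^{\lambda(Y'-r)_+}]\le15\,(1+e^{-\lambda r}30^4)\le30.$$
The same argument applies to $Z$. By Jensen's inequality, both expectations are at most $\sqrt K\ln30$. □

**Lemma 4** *In the closed-end setting,* $\texttt{PinwheelPacking}^2$ *has expected wasted space $O(\sqrt n)$ and expected running time $O(n)$.*

**Proof**

Let $S$ be the total number of slots of color 1 supplied to buckets in steps 1 and 2(b). For a given $m$, step 1 supplies $rm^2$ of them and opens $r(m+1)^2=rm^2+O(m)$ bins. By Lemma 3, the hypothesis of Lemma 2(i) holds in every stage. So step 2(b) supplies on average $(K-\mu)m^2$ such slots, and opens on average at most $(K-\mu)m^2+O(m)$ bins. The values of $m$ add up to $O(\sqrt n)$. Hence these steps open at most $E[S]+O(\sqrt n)$ bins on average.

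Each of the $S$ slots is either taken by an item of color 1 or ends in the stock of the root. By (3) and Lemma 3,
$$E[S]\le\frac n4+O(1).$$

It remains to count the items that get their own bins. On average, at most $8Km$ items of a stage have a zero hash value. The items that find no slot are counted by $Z$ at the four roots, so their expected number is $O(1)$. The number $N^*$ of items in step 2 is Poisson with mean $n$, so step 3 handles $E[(n-N^*)_+]\le\sqrt n$ items on average. Altogether the expected number of bins is at most $n/4+O(\sqrt n)$, and (1) gives the bound on the waste.

There are $O(n)$ buckets. With linked lists, steps 1 and 2(a) take constant time per bucket. Step 2(b) is covered by Lemma 2(ii). In step 2(c), the total number of moves from a bucket to its parent is at most the sum of $Z$ over all buckets. This has expectation $O(n)$ by Lemma 3. □

## 4 Multi-dimensional bin-packing

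For $d\ge3$ we treat the first two coordinates as in Section 3, and hash the others in the manner of [4]. Let $m$ now be the least odd integer with $m\ge n^{1/d}$, and put $n'=\lceil n/m^{d-2}\rceil\le m^2$.

The *class* of an item $x$ is $\kappa=(\kappa_3,\dots,\kappa_d)$, where $\kappa_j=\lceil mx^j\rceil$. It is a *boundary class* if some $\kappa_j=m$. The other classes fall into *groups*, which are the orbits under the reflections $\kappa_j\mapsto m-\kappa_j$. Since $m$ is odd, each group has exactly $2^{d-2}$ classes.

A *slab* of class $\kappa$ is a box with sides $1,1,\kappa_3/m,\dots,\kappa_d/m$. One slab from each class of a group fills a bin exactly. For this, place a slab at the lower end of direction $j$ if $\kappa_j<m/2$, and at the upper end otherwise.

The closed-end algorithm $\texttt{PinwheelPacking}^d$ is as follows.

1. For every non-boundary class, start a copy of $\texttt{PinwheelPacking}^2$ for $n'$ items. The $t$-th square opened by this copy stands for the slab of its class in the $t$-th bin of its group.

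2. If an incoming item $x$ is in a boundary class, or its class has already received $n'$ items, give it a bin of its own. Otherwise pass $(x^1,x^2)$ to the copy for its class, and place $x$ at the resulting position in the corresponding slab.

**Lemma 5** *For every $d\ge2$, closed-end* $\texttt{PinwheelPacking}^d$ *has expected wasted space $O(n^{\frac{d-1}d})$ and expected running time $O(n)$.*

**Proof**

By Lemma 4 we may assume $d\ge3$. On average, at most $dn/m=O(m^{d-1})$ items are in boundary classes. The number of items in a class is binomial, with mean and variance at most $n'$. So its expected excess over $n'$ is at most $\sqrt{n'}\le m$. Hence on average $O(m^{d-1})$ items get their own bins in step 2.

The first two sides of an item are independent of its class, so each copy receives independent uniform rectangles. Complete its input to exactly $n'$ rectangles with imaginary ones. Let $B_\kappa$ be the number of squares it then opens, and $A_\kappa\le B_\kappa$ the total area of its rectangles. The proof of Lemma 4 counts all opened squares, so $E[B_\kappa-A_\kappa]=O(m)$. Also, $A_\kappa$ has mean $n'/4$ and variance at most $n'$. Thus
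$$E[(B_\kappa-n'/4)_+]\le E[B_\kappa-A_\kappa]+E\,|A_\kappa-n'/4|=O(m).$$
The number of bins of a group is at most
$$\max_\kappa B_\kappa\le\frac{n'}4+\sum_\kappa\Big(B_\kappa-\frac{n'}4\Big)_+,$$
where $\kappa$ ranges over the group. The expectation of the right side is $n'/4+O(m)$. There are at most $(m/2)^{d-2}$ groups, so the expected total number of bins is at most $n/2^d+O(m^{d-1})$. Now use (1) and $m=O(n^{1/d})$. The expected running time is $O(n+m^{d-2}n')=O(n)$. □

For the open-end setting, cut the input into consecutive batches of $1^d,2^d,3^d,\dots$ items. Pack each batch into fresh bins with the closed-end algorithm.

Suppose the input stops after $k$ items, with the last item in batch $t$. Then
$$k>\sum_{j<t}j^d\ge\frac{(t-1)^{d+1}}{d+1},$$
so $t=O(k^{1/(d+1)})$. By Lemma 5, the earlier batches have expected waste $\sum_{j<t}O(j^{d-1})=O(t^d)$. The last batch has at most $t^d$ items, and hence at most $t^d$ non-empty bins. The expected waste is therefore $O(t^d)$, and the expected running time is $O(\sum_{j\le t}j^d)=O(k)$. We have proved the following.

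**Theorem 1** *Fix $d\ge2$, and let the items be independent and uniform on $(0,1]^d$. The randomized on-line algorithm* $\texttt{PinwheelPacking}^d$ *runs in linear expected time. Its expected wasted space is*

*(a) $O(n^{\frac{d-1}d})$ for $n$ items in the closed-end setting;*

*(b) $O(k^{\frac d{d+1}})$ after $k$ items, for every $k$, in the open-end setting. In particular, it is $O(n^{\frac d{d+1}})$ when $k$ is uniform on $\{1,\dots,n\}$.*

## 5 Lower bounds

A bin can end up almost full only if its last item is almost exactly right in all $d$ directions. The chance that the next item is right for some bin is limited by the number of bins waiting for an item.

Put $\delta=1/(d\,2^{d+1})$ and fix an on-line algorithm, which may be randomized. After $t$ items, let $W_t$ be its wasted space, and let $R_t$ be the number of non-empty bins with empty volume at least $\delta^d$. Define
$$\rho_k=\frac1k\sum_{t=0}^{k-1}(1+E[R_t]).$$

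**Lemma 6** *There is a constant $\gamma>0$, depending only on $d$, such that $E[W_k]\ge\gamma k\rho_k^{-1/d}$ for every $k\ge1$.*

**Proof**

Call an item *thick* if all its sides are at least $\delta$. Call a non-empty bin thick if all its items are. A thick bin holds at most $\delta^{-d}$ items. After $k$ items, the expected number of bins is at least the expected volume $k/2^d$. The expected number of items that are not thick is at most $d\delta k=k/2^{d+1}$. Hence

$$E[\text{number of thick bins}]\ge\frac k{2^{d+1}}. \tag{8}$$

Let $\varepsilon>0$. Call a thick bin *tight* if its empty volume after $k$ items is at most $\varepsilon$. Let $x$ be the last item put into a tight bin, and $Q$ the set of its other items.

Fix a direction $j$. The lines in direction $j$ through $x$ have a cross-section of measure at least $\delta^{d-1}$. So a set of these lines of positive measure have uncovered length at most $\varepsilon\delta^{1-d}$ inside the bin. Choose such a line that lies in no hyperplane spanned by a face of an item. If $Q_j\subseteq Q$ is the set of other items it meets, then

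$$0\le1-x^j-\sum_{y\in Q_j}y^j\le\varepsilon\delta^{1-d}. \tag{9}$$

There are at most $2^{\delta^{-d}}$ choices of $Q_j$ for each $j$. So (9) confines $x$ to a set $U(Q)\subseteq(0,1]^d$ that is determined by the sizes of the items in $Q$. Its volume is at most $C\varepsilon^d$, where $C=(2^{\delta^{-d}}\delta^{1-d})^d$.

Suppose $x=X_{t+1}$. Then $Q$ is either empty or the content at time $t$ of a thick bin counted by $R_t$. The item $X_{t+1}$ is independent of the first $t$ steps. Given those steps, it lies in one of these at most $1+R_t$ sets $U(Q)$ with probability at most $C\varepsilon^d(1+R_t)$. Different bins have different last items, so

$$E[\text{number of tight bins}]\le C\varepsilon^dk\rho_k. \tag{10}$$

Choose $\varepsilon=(2^{d+2}C\rho_k)^{-1/d}$. By (8) and (10), the expected number of thick bins that are not tight is at least $k/2^{d+2}$. Each of them wastes more than $\varepsilon$. □

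**Theorem 2** *Fix $d\ge2$, and let the items be independent and uniform on $(0,1]^d$. The least expected wasted space of an on-line algorithm, deterministic or randomized, is $\Theta(n^{\frac{d-1}d})$ in the closed-end setting. It is $\Theta(n^{\frac d{d+1}})$ in the open-end setting, where the number of items is uniform on $\{1,\dots,n\}$.*

**Proof**

The upper bounds are Theorem 1. For each $n$, some fixed value of the random choices does at least as well as the average, so deterministic algorithms with these waste bounds also exist.

In the closed-end setting, $R_t\le t$ gives $\rho_n\le n$. Lemma 6 then gives $E[W_n]\ge\gamma n^{1-1/d}$.

In the open-end setting, the decisions of the algorithm do not depend on when the input will stop. Its expected waste is therefore $w=\frac1n\sum_{k=1}^nE[W_k]$. Since $R_t\le\delta^{-d}W_t$, we have $\rho_k\le1+2\delta^{-d}w$ whenever $n/2\le k\le n$. There are at least $n/2$ such $k$, so Lemma 6 gives
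$$w\ge\frac{\gamma n}4\,(1+2\delta^{-d}w)^{-1/d}.$$
For large $n$ this forces $w\ge1$, and then $w^{1+1/d}=\Omega(n)$. □

## 6 Remarks

The proof of Lemma 6 uses only the assignment of items to bins and the existence of a final placement. The lower bounds therefore remain true if the algorithm may rearrange the items inside each bin at any time.

The same results settle the closed-end problem, for $d\ge 2$, when at most $B$ non-empty bins may be active at once, where $1\le B\le n$, and all other non-empty bins are closed for good. Packing batches of $B$ items by Lemma 5 gives expected waste $O(nB^{-1/d})$. In Lemma 6 only active bins need to be counted in $R_t$, so $\rho_n\le B+1$. The optimal order is thus $\Theta(nB^{-1/d})$.

Our results concern orders of growth. The constants in the upper bounds are very large, and we have not tried to reduce them. The linear running time is proved only in expectation and for the randomized algorithm. It would be useful to have a deterministic algorithm with the same waste that is as simple as `HashPacking`.
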